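\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,textwidth=170mm,textheight=260mm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A short proof of the registration error bound for sparse images in parametric dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit in this paper the theorem of Fawzi and Frossard that bounds the registration error of two sparse images in terms of the robust linear independence and the transformation inconsistency of the dictionary. We give a two-paragraph proof, directly from the definitions. A single inequality, valid for every pair of features, shows that a large registration error keeps all the features of the two aligned images apart. Robust linear independence then keeps the images themselves apart. The proof uses only one of the two original discretization assumptions, and it also covers generating functions with symmetries. We finally note that it gives the bound with a smaller inconsistency parameter, for which the constant is optimal.
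\end{abstract}

\section{Introduction}

Two images of the same object can rarely be compared before they have been aligned, and finding the best alignment is a non convex problem over a whole group of transformations. When each image is a combination of $K$ geometric features, Fawzi and Frossard \cite{FF} proposed to test only the $K^2$ transformations that send a feature of the first image onto a feature of the second. Their main result \cite[Theorem 1]{FF} bounds the resulting loss through two properties of the dictionary of features, the \emph{robust linear independence} and the \emph{transformation inconsistency}.

In this paper, we give a simpler proof of this result. The original proof \cite[Appendix A]{FF}, which is the only one we know of, is built around a well matched pair of features. It selects the closest pair, treats separately the case where the two features coincide, estimates the error on the first image, extracts a second pair from robust linear independence, and compares the two pairs. The whole argument is then applied again with the images exchanged. We instead correct the optimal alignment so that an \emph{arbitrary} pair of features coincides. The cost of this correction can be charged to either image, so one inequality gives both halves of the bound. Robust linear independence is then used as a lower bound on a norm, and no pair has to be selected or extracted.

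Other guarantees for alignment that are related to this result fall into two classes. The first concerns local methods for images, such as descent algorithms \cite{VF1} and the tangent distance \cite{VF2}. The second concerns finite point sets. Goodrich, Mitchell and Orletsky \cite{GMO} showed that rigid motions determined by a few pairs of points are optimal up to a constant factor, and Cho and Mount \cite{CM} improved the factor in the plane. Jubran and Feldman \cite{JF} obtained guarantees of this kind for aligning points to lines. The idea of following an optimal alignment by a correction that makes one pair coincide comes from this second class of works. From \cite{FF} we keep the atom-by-atom triangle inequality and the observation that two non negative atoms with coefficients of the same sign cannot cancel. Our contribution is a shorter route from these elementary ingredients to the theorem, and no earlier result is used in it.

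Section \ref{sec:reg} recalls the registration problem. Section \ref{sec:analysis} states the theorem, defines the two dictionary properties and gives a refinement. The proof is in Appendix \ref{app:proof}, where it is also compared step by step with the original one.

\section{Registration of sparse images}
\label{sec:reg}

\subsection{Preliminaries}

The setting is that of \cite{FF}. Images are real functions in $L^2(\mathbb{R}^2)$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are reserved for coefficient vectors. A group $\T$ of geometric transformations, with identity $\mathbb{I}$, acts on images by unitary operators that preserve non negativity. We write $\eta f$ for the image $f$ transformed by $\eta\in\T$, and $\sigma\eta$ for the composition of two transformations.

\subsection{Problem formulation}

Let $\phi\geq 0$ be a generating function with $\|\phi\|=1$, and put $\phi_\gamma=\gamma\phi$. A subset $\T_d\subset\T$ defines the \emph{dictionary} $\D=\{\phi_\gamma:\gamma\in\T_d\}$, whose elements are called \emph{atoms} or \emph{features}. As in \cite{FF}, the map $\gamma\mapsto\phi_\gamma$ is taken to be one-to-one on $\T$. This restriction is lifted in Appendix \ref{app:sym}. The images to be registered are
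\[
p=\sum_{i=1}^K c_i\phi_{\gamma_i},\qquad q=\sum_{j=1}^K d_j\phi_{\delta_j},
\]
where $c_i,d_j\geq0$, $\gamma_i,\delta_j\in\T_d$, and each expansion lists $K$ distinct atoms.\footnote{Repeated atoms can be merged. This leaves the images, the candidate transformations and the $\ell_1$ norms unchanged, and can only increase the $\ell_2$ norms. The proof then applies Definition \ref{def:rli} to fewer than $2K$ atoms, completed by other atoms with zero coefficients. Here $\D$ is understood to have at least $2K$ atoms, since that definition is otherwise empty.} Their \emph{transformation invariant distance} is
\[
d(p,q)=\min_{\eta\in\T}\|\eta p-q\|=\|\eta_0p-q\|,
\]
where $\eta_0$ denotes an optimal transformation.

\subsection{Registration algorithm}

The algorithm of \cite{FF} searches only the set of \emph{candidates} $\T_a^{p,q}=\{\delta_j\gamma_i^{-1}:1\leq i,j\leq K\}$. It returns the best candidate, together with the approximate distance
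\[
d_a(p,q)=\min_{\eta\in\T_a^{p,q}}\|\eta p-q\|.
\]

\section{Theoretical analysis}
\label{sec:analysis}

\subsection{Analysis framework}

The \emph{registration error} is $E(p,q)=d_a(p,q)-d(p,q)$. We assume throughout that the atoms of the optimally aligned image $\eta_0p$ lie in the dictionary:
\[
\mathbf{(A):}\qquad \eta_0\gamma_i\in\T_d\quad\text{for all } i\in\{1,\dots,K\}.
\]
This is the first half of assumption $(A_2)$ in \cite{FF}. We do not need its second half, $\eta_0^{-1}\delta_j\in\T_d$. Assumption $(A_1)$ of that paper says that $p$ and $q$ approximate some original images well, and it plays no role in the theorem.

\subsection{Registration performance}

\subsubsection{Bound on the registration error}

The result to be proved is the following.

\begin{theorem}[Fawzi and Frossard \cite{FF}]
\label{th:main}
Let $\epsilon>0$ and $\alpha\in[0,\sqrt2)$. Suppose that $\D$ is $(2K,\epsilon,\alpha)$-robustly linearly independent and has transformation inconsistency $\rho$. Whenever $d(p,q)<\epsilon\sqrt{\|c\|_2^2+\|d\|_2^2}$, we have
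\[
E(p,q)\leq\alpha\rho\min(\|c\|_1,\|d\|_1).
\]
\end{theorem}

The value $\rho=\infty$ is allowed, with the convention $0\cdot\infty=0$. The proof is given in Appendix \ref{app:proof}. It needs only the two definitions from \cite{FF} that we recall next.

\subsubsection{Robust linear independence}

The first property says that a sparse combination of atoms can be small only if two of its terms nearly cancel.

\begin{definition}
\label{def:rli}
The dictionary $\D$ is $(N,\epsilon,\alpha)$-robustly linearly independent (RLI) if, for all distinct atoms $w_1,\dots,w_N\in\D$ and all $a\in\mathbb{R}^N$ with $\|\sum_k a_kw_k\|<\epsilon\|a\|_2$, there are indices $k,l$ with $a_k,a_l\neq0$ such that
\begin{equation}
\label{eq:cancel}
\|\sgn(a_k)w_k+\sgn(a_l)w_l\|\leq\alpha .
\end{equation}
\end{definition}

When Eq.~(\ref{eq:cancel}) holds, we say that the two terms \emph{cancel within $\alpha$}. We use the definition in its contrapositive form: if no two terms cancel within $\alpha$, then $\|\sum_k a_kw_k\|\geq\epsilon\|a\|_2$.

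\subsubsection{Transformation inconsistency}

The second property compares the distances by which one transformation moves different atoms.

\begin{definition}
\label{def:rho}
The transformation inconsistency of $\D$ is
\[
\rho=\sup_{u,w\in\D}\ \sup_{\sigma\in\T\setminus\{\mathbb{I}\}}\frac{\|\sigma w-w\|}{\|\sigma u-u\|}.
\]
\end{definition}

The denominators are nonzero because $\gamma\mapsto\phi_\gamma$ is one-to-one. Since the identity moves no atom, the definition says that every transformation $\sigma$ that sends an atom $u\in\D$ to $v$ satisfies
\begin{equation}
\label{eq:move}
\|\sigma w-w\|\leq\rho\,\|u-v\|\qquad\text{for all } w\in\D .
\end{equation}

\subsection{A refinement of the bound}

This section is not needed for Theorem \ref{th:main}. It records what the same proof gives in addition. The parameter $\rho$ is a supremum over the whole group, and it is estimated numerically in \cite[Section 4.2]{FF}. However, only the transformations between two atoms matter. Let
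\[
\rho_d=\sup\left\{\frac{\|\sigma w-w\|}{\|u-v\|}\ :\ u,v,w\in\D,\ u\neq v,\ \sigma\in\T,\ \sigma u=v\right\}\leq\rho .
\]
For a finite dictionary, $\rho_d$ is the largest of at most $|\D|^3$ explicit numbers.

\begin{proposition}
\label{prop:refined}
Theorem \ref{th:main} holds with $\rho_d$ in place of $\rho$.
\end{proposition}

\begin{proof}
The proof in Appendix \ref{app:proof} uses $\rho$ only through Eq.~(\ref{eq:move}), with both $u$ and $v$ in $\D$. For such pairs, Eq.~(\ref{eq:move}) holds with $\rho_d$.
\end{proof}

The next example, adapted from the squares in \cite[Fig.~1]{FF}, shows that $\rho_d$ can be much smaller than $\rho$. It also shows that the bound of Proposition \ref{prop:refined} cannot be multiplied by any constant smaller than $1$.

\begin{example}[Dictionary of squares at two scales]
\label{ex:squares}
Let $\T$ be the group of translations and isotropic dilations, let $\phi$ be the indicator function of $[0,1]^2$, and let $K=n^2$ with $n\geq2$. The dictionary consists of $K$ translates $u_1=\phi,u_2,\dots,u_K$ of $\phi$ with disjoint supports, and of the normalized indicators $v_1,\dots,v_K$ of the squares of side $1/n$ that tile $[0,1]^2$. Take $p=\sum_ic_iu_i$ with $c=(1,0,\dots,0)$, $q=\frac1n\sum_jv_j$ and $\alpha=\sqrt{2-2/n}$. Then the hypotheses of Theorem \ref{th:main} hold with $\epsilon=1$, and
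\[
\rho\geq\sqrt n,\qquad \rho_d\leq\frac{1}{\sqrt{1-1/n}},\qquad E(p,q)\geq\sqrt{1-1/n}\ \alpha\rho_d\min(\|c\|_1,\|d\|_1).
\]
\end{example}

These claims are verified in Appendix \ref{app:example}.

\section{Conclusions}

We have derived the registration bound of Fawzi and Frossard, with its original constant, from one inequality between the registration error and the distance of an arbitrary pair of aligned features. The argument handles both images at once and needs only half of the original discretization assumption. It also gives the bound with the parameter $\rho_d$, for which the constant is optimal. We have not determined whether the constant is optimal for $\rho$ itself.

\appendix

\section{Proof of Theorem \ref{th:main}}
\label{app:proof}

\begin{proof}
Put $f=\eta_0p$ and $M=\min(\|c\|_1,\|d\|_1)$. By $(A)$, the atoms of $f$ lie in $\D$. Take any atom $u=\eta_0\phi_{\gamma_i}$ of $f$ and any atom $v=\phi_{\delta_j}$ of $q$, and let $\sigma\in\T$ send $u$ to $v$. Then $\sigma\eta_0$ sends $\phi_{\gamma_i}$ to $\phi_{\delta_j}$, so it is a candidate, and
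\begin{equation}
\label{eq:key}
E(p,q)\ \leq\ \|\sigma f-q\|-\|f-q\|\ \leq\ \min\big(\|\sigma f-f\|,\ \|\sigma q-q\|\big)\ \leq\ \rho M\,\|u-v\| .
\end{equation}
The second step is the triangle inequality through $f$ or through $\sigma q$, since $\|\sigma f-\sigma q\|=\|f-q\|$. The third applies Eq.~(\ref{eq:move}) to each atom of $f$ and of $q$.

Suppose that $E(p,q)>\alpha\rho M$. By Eq.~(\ref{eq:key}), we have $\|u-v\|>\alpha$ for all such $u$ and $v$. In particular, the $2K$ atoms of $f-q$ are distinct. Atoms $w,w'$ of the same image are non negative unit vectors, so $\|w+w'\|\geq\sqrt2>\alpha$. As $c,d\geq0$, no two terms of $f-q$ cancel within $\alpha$. The RLI property with $a=(c,-d)$ therefore gives $d(p,q)=\|f-q\|\geq\epsilon\sqrt{\|c\|_2^2+\|d\|_2^2}$, contrary to the hypothesis.
\end{proof}

Table \ref{tab:compare} lists the steps of the original proof that have disappeared. The main structural difference is the position of the correction. In \cite{FF}, a candidate $\tilde\eta$ is compared with $\eta_0$ through $\eta_0^{-1}\tilde\eta$, which acts on $p$ before the alignment and yields the bound with $\|c\|_1$. Our correction $\sigma=\tilde\eta\eta_0^{-1}$ acts after the alignment, where it can be applied to $f$ and to $q$ alike. The minimum in the theorem then comes directly from the triangle inequality.

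\begin{table}[ht]
\footnotesize
\centering
\begin{tabular}{|p{0.50\textwidth}|p{0.42\textwidth}|}
\hline
Step in \cite[Appendices A and B]{FF} & In the present proof\\
\hline\hline
Selection of the closest pair of atoms & Absent: Eq.~(\ref{eq:key}) holds for every pair\\
\hline
Separate case of zero distance, then division by this distance and change of frame by $\eta_0^{-1}$ & Absent: Eq.~(\ref{eq:move}) applies to $\sigma$ as it stands\\
\hline
Extraction of a second pair from RLI, discussion of its indices, and comparison with the first pair & RLI is used as a lower bound; only the inequality $\|w+w'\|\geq\sqrt2$ is kept\\
\hline
Symmetry of $d$ and $d_a$, and second pass with $p$ and $q$ exchanged, using $\eta_0^{-1}\delta_j\in\T_d$ & Absent: Eq.~(\ref{eq:key}) contains both norms\\
\hline
New chain of estimates when $\phi$ has symmetries & Same chain, with a suitable $\sigma$ (Appendix \ref{app:sym})\\
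\hline
\end{tabular}
\caption{\label{tab:compare}Comparison of the two proofs of Theorem \ref{th:main}.}
\end{table}

\section{The case where the generating function has symmetries}
\label{app:sym}

Theorem \ref{th:main} is extended in \cite[Appendix B]{FF} to generating functions with a finite stabilizer $\mathcal{S}_\phi=\{\pi\in\T:\pi\phi=\phi\}$. The candidates are then the transformations $\delta_j\pi\gamma_i^{-1}$ with $\pi\in\mathcal{S}_\phi$. These are again all the transformations that send an atom of $p$ to an atom of $q$. The transformation inconsistency becomes
\[
\rho=\sup_{\eta\in\T}\ \sup_{\eta'\in\T_d\setminus\eta\mathcal{S}_\phi}\ \min_{\pi\in\mathcal{S}_\phi}\ \sup_{w\in\D}\frac{\|\eta\pi(\eta')^{-1}w-w\|}{\|\phi_\eta-\phi_{\eta'}\|}.
\]
For distinct atoms $u=\phi_{\eta'}$ and $v=\phi_\eta$ with $\eta,\eta'\in\T_d$, a minimizing $\pi$ gives a transformation $\sigma=\eta\pi(\eta')^{-1}$ that sends $u$ to $v$ and satisfies Eq.~(\ref{eq:move}). For $u=v$, the identity does so. With this choice of $\sigma$, the proof in Appendix \ref{app:proof} applies word for word.

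\section{Proof of Example \ref{ex:squares}}
\label{app:example}

Each $v_j$ equals $n$ on its square, so $p=q=\phi$. Hence $d(p,q)=0$, assumption $(A)$ holds with $\eta_0=\mathbb{I}$, and $\min(\|c\|_1,\|d\|_1)=\min(1,n)=1$. We have $\langle u_1,v_j\rangle=1/n$, that is $\|u_1-v_j\|=\alpha$, and all other pairs of distinct atoms are orthogonal. Thus
\[
\Big\|\sum_ia_iu_i+\sum_jb_jv_j\Big\|^2=\|a\|_2^2+\|b\|_2^2+\frac2n\sum_ja_1b_j .
\]
If this is smaller than $\|a\|_2^2+\|b\|_2^2$, then $a_1b_j<0$ for some $j$, and the terms $a_1u_1$ and $b_jv_j$ cancel within $\alpha$. So $\D$ is $(2K,1,\alpha)$-RLI.

A horizontal translation by $1/n$ moves $v_1$ by $\sqrt2$ and $u_1$ by $\sqrt{2/n}$, which gives $\rho\geq\sqrt n$. Distinct atoms are at distance at least $\alpha$, and non negative unit vectors are at distance at most $\sqrt2$. Therefore $\rho_d\leq\sqrt2/\alpha=1/\sqrt{1-1/n}$.

Finally, every candidate sends $p$ to the normalized indicator of a square of side $1/n$, whose scalar product with $q=\phi$ is at most $1/n$. Hence $E(p,q)\geq\alpha\geq\sqrt{1-1/n}\,\alpha\rho_d$. \qed

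\end{document}
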